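\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\T}{\mathcal T}
\newcommand{\F}{\mathcal F}
\newcommand{\Hh}{\mathfrak H}
\DeclarePairedDelimiterXPP{\E}[1]{\mathbb E}{\lbrace}{\rbrace}{}{#1}
\newcommand{\Pp}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}
\newcommand{\eqd}{\stackrel{\mathrm d}{=}}

\title[A short proof for branch-stationary max-stable fields]
{A short proof of the characterisation of branch-stationary max-stable fields}
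\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For max-stable fields with unit \(\alpha\)-Fr\'echet margins on the tree of
words over a finite or countable alphabet, Hashorva and Novikov gave four
conditions equivalent to branch stationarity. We prove their result in full
by one cycle of five implications. The first reads the distribution function
of each local spectral tail field off a right derivative of the exponent
function. The other four are substitutions of test functionals. The proof
needs no uniqueness theorem for infinite measures, no polar decomposition and
no conditional limit theorem, and the representer may vanish with positive
probability.
\end{abstract}

\maketitle

\section{Introduction}

Let \(\T=\mathcal A^*\) be the set of finite words over a non-empty finite or
countable alphabet \(\mathcal A\), viewed as a tree rooted at the empty word
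\(\varnothing\). Fix \(\alpha>0\). By a \emph{representer} we mean any
non-negative random field \(Z=(Z_v)_{v\in\T}\) with \(\E{Z_v^\alpha}=1\) for
all \(v\). It generates a max-stable field \(\eta\), see \cite{deHaan}, whose
law is given by
\begin{equation}
  -\log\Pp\{\eta_v\leq x_v,\ v\in K\}=\E{M_{K,x}(Z)},
  \qquad
  M_{K,x}(f)=\max_{v\in K}\frac{f_v^\alpha}{x_v^\alpha},
  \label{eq:fdd}
\end{equation}
where \(K\subset\T\) is finite and non-empty and \(x\in(0,\infty)^K\). Write
\(B^af=(f_{av})_{v\in\T}\) for the part of a configuration \(f\) below the
vertex \(a\). Following Hashorva and Novikov \cite{HN}, we say that \(\eta\)
is \emph{branch-stationary}, and \(Z\) is \emph{branch-Brown--Resnick
(branch-BR) stationary}, if
\[
  B^a\eta\eqd\eta,\qquad a\in\T.
\]

On \(\mathbb R^d\) and \(\mathbb Z^d\), the representers of stationary
max-stable fields are well understood. The lognormal examples go back to
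\cite{BR,KSH}. General criteria use homogeneous functionals \cite{MSS,HK},
the tilt-shift identity and spectral tail processes \cite{Htilt}, or tail
measures \cite{DHS}. The main characterisation in \cite{HN}, Proposition~2.2
there, shows that all these criteria have counterparts on the tree, although
\(B^a\) is not invertible and can map a non-zero configuration to zero.

The proof in \cite{HN} consists of four two-sided equivalences and is
organised around the tail measure, which has infinite mass. That measure is
identified from \eqref{eq:fdd} by inclusion--exclusion, a countable cover by
sets of finite mass, and the uniqueness theorem for \(\sigma\)-finite
measures. A separate lemma relates it to homogeneous functionals. A polar
formula and its inverse relate it to the local spectral tail fields
\(\Theta^{[u]}\).

The closest earlier argument is that of Hashorva and Kume
\cite[Proposition~2.1]{HK}. It concerns continuous, almost surely non-zero
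representers on \(\mathbb R^p\) and does not treat the tail measure. There
\(\Theta^{[u]}\) is identified, with the help of an auxiliary Pareto variable,
as the weak limit of \(\eta/\eta_u\) given that \(\eta_u\) is large. General
homogeneous functionals are then reached by dividing by a weighted integral of
the representer, which has to be positive and finite almost surely. For random
vectors, \cite[Lemma~3.2]{HK} gives a shorter route to homogeneous
functionals, but it leaves the identification step to Balkema's uniqueness
lemma. This suggests the following question.

\medskip
\noindent\textbf{Q.}
\emph{Can the whole characterisation be derived from \eqref{eq:fdd} directly,
without a limit theorem and without first identifying an infinite measure?}
\medskip

We show that it can. One right derivative of \eqref{eq:fdd} is already the
distribution function of \(\Theta^{[u]}\), including any atoms. After this
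step each condition yields the next by the choice of a test functional. The
tail measure comes last, and only its definition is used. The tools are
dominated convergence, Tonelli's theorem, and the fact that finite-dimensional
distribution functions determine the law of a random field.

The result is due to \cite{HN}, and the individual devices have precedents.
One-sided derivatives of expected maxima are computed in
\cite[Section~4]{AFHZ}. Falk and Stupfler \cite{FS} use such a derivative to
invert the max-characteristic function, which is the case \(Z_u=1\) of
Lemma~\ref{lem:der} below. The same idea recovers a distribution from call
prices \cite{BL}. The passage from local fields to \(0\)-homogeneous and then
to \(\alpha\)-homogeneous functionals follows the order of \cite{HK}.
Splitting according to the first non-zero coordinate is a standard
disjointification; compare \cite[Lemma~2.3]{DHS}, \cite{HN} and
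\cite[proof of Theorem~2.2]{Hmulti}. The radial functional in \eqref{eq:GA} is
taken from \cite{HN}. Our contribution is to combine these devices into a
single cycle which avoids the machinery described above. None of the cited
results is assumed in the proof.

Section~\ref{sec:char} states the derivative formula and the
characterisation. It also records, as consequences, the root criterion and the
variogram criterion of \cite{HN}. All proofs are in Section~\ref{sec:proofs}.

\section{Characterisation of branch-BR stationarity}
\label{sec:char}

We keep the notation of \cite{HN}. The space \(\F=[0,\infty)^\T\) carries the
product \(\sigma\)-field, \(\zero\) is its zero element, and
\(\F^\circ=\F\setminus\{\zero\}\). Let \(\Hh\) be the set of measurable maps
\(\F\to[0,\infty]\), and for \(\beta\geq0\) put
\[
  \Hh_\beta=\{F\in\Hh:\ F(\zero)=0,\ F(cf)=c^\beta F(f)
  \text{ for all }c>0,\ f\in\F\}.
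\]
We use the convention \(0\cdot\infty=0\). The \emph{punctured tail measure} of
a representer \(Z\) is
\begin{equation}
  \nu_Z^\circ(A)=\int_0^\infty\Pp\{rZ\in A\}\,\alpha r^{-\alpha-1}\dd r,
  \qquad A\subset\F^\circ\text{ measurable}.
  \label{eq:nu}
\end{equation}
Its \emph{local spectral tail field} \(\Theta^{[u]}=\Theta_Z^{[u]}\) at
\(u\in\T\) has the probability law
\begin{equation}
  \E{H(\Theta^{[u]})}=\E{Z_u^\alpha H(Z/Z_u)},
  \qquad H\in\Hh.
  \label{eq:theta}
\end{equation}
Here and below, a tilted integrand of this form is zero where its denominator
vanishes. Note that \(\Theta_u^{[u]}=1\) almost surely.

\begin{lemma}
\label{lem:der}
Let \(Z\) be a representer with max-stable field \(\eta\). For \(u\in\T\),
non-empty finite \(K\subset\T\setminus\{u\}\) and \(x\in(0,\infty)^K\),
\begin{equation}
  \Pp\{\Theta_v^{[u]}\leq x_v,\ v\in K\}
  =
  -\frac{\dd^+}{\dd t}\bigg|_{t=1}
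  \log\Pp\{\eta_u\leq t^{-1/\alpha};\ \eta_v\leq x_v,\ v\in K\},
  \label{eq:der}
\end{equation}
where \(\dd^+/\dd t\) is the right derivative. In particular, the law of
\(\eta\) determines the law of \(\Theta^{[u]}\).
\end{lemma}

\begin{example}
The formula detects both ties and zeros. Suppose that
\(\eta_u=\max\{c\eta_v,(1-c^\alpha)^{1/\alpha}\xi\}\), where \(0<c<1\) and
\(\xi\) is unit \(\alpha\)-Fr\'echet and independent of \(\eta_v\). This is the
parent--child relation of the max-autoregressive field in
\cite[Example~2.8]{HN}. Then
\[
  -\log\Pp\{\eta_u\leq t^{-1/\alpha},\ \eta_v\leq x\}
  =(1-c^\alpha)t+\max\{c^\alpha t,x^{-\alpha}\},
\]
with right derivative \(1-c^\alpha+c^\alpha\one_{\{x\geq1/c\}}\) at \(t=1\).
Thus \(\Theta_v^{[u]}\) equals \(1/c\) with probability \(c^\alpha\) and is
zero otherwise.
\end{example}

The next theorem is \cite[Proposition~2.2]{HN}. The additional assumption
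\(\Pp\{Z\neq\zero\}=1\) made there is not needed.

\begin{theorem}
\label{thm:main}
For a representer \(Z\) with max-stable field \(\eta\), these five conditions
are equivalent:
\begin{enumerate}[(i)]
\item \(B^a\eta\eqd\eta\) for all \(a\in\T\);
\item \(\E{G(B^aZ)}=\E{G(Z)}\) for all \(a\in\T\) and \(G\in\Hh_\alpha\);
\item \(\nu_Z^\circ\{f\in\F^\circ:B^af\in A\}=\nu_Z^\circ(A)\) for all
  \(a\in\T\) and measurable \(A\subset\F^\circ\);
\item \(B^a\Theta^{[au]}\eqd\Theta^{[u]}\) for all \(a,u\in\T\);
\item \(\E{Z_{au}^\alpha F(B^aZ)}=\E{Z_u^\alpha F(Z)}\) for all \(a,u\in\T\)
  and \(F\in\Hh_0\).
\end{enumerate}
\end{theorem}

If the representer is positive at the root, it suffices to check (iv) for
\(u=\varnothing\). This gives \cite[Corollary~2.3]{HN}, whose hypotheses amount
to \(\Pp\{Z_\varnothing>0\}=1\).

\begin{corollary}
\label{cor:root}
Let \(Z\) be a representer with \(Z_\varnothing>0\) almost surely, and write
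\(\Theta=\Theta^{[\varnothing]}\). Branch-BR stationarity of \(Z\) is
equivalent to
\begin{equation}
  \E{\Theta_a^\alpha H(B^a\Theta/\Theta_a)}=\E{H(\Theta)},
  \qquad a\in\T,\quad H\in\Hh.
  \label{eq:root}
\end{equation}
It implies
\(\Pp\{Z_a=0,\ Z_{av}>0\}=\Pp\{\Theta_a=0,\ \Theta_{av}>0\}=0\) for all
\(a,v\in\T\).
\end{corollary}

\subsection{Lognormal representers}

Take \(\alpha=1\). For a centred Gaussian field \(W\) on \(\T\), set
\begin{equation}
  Z_v=\exp\{W_v-\operatorname{Var}(W_v)/2\},
  \qquad
  \Gamma(v,w)=\operatorname{Var}(W_v-W_w).
  \label{eq:logn}
\end{equation}
Condition (iv) now compares two Gaussian laws, and we recover
\cite[Lemma~2.4]{HN}.

\begin{corollary}
\label{cor:logn}
The representer \eqref{eq:logn} is branch-BR stationary if and only if
\begin{equation}
  \Gamma(av,aw)=\Gamma(v,w),\qquad a,v,w\in\T.
  \label{eq:vario}
\end{equation}
This holds if and only if the law of \((W_{av}-W_a)_{v\in\T}\) is the same for
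all \(a\in\T\).
\end{corollary}

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:der}]
By \eqref{eq:fdd}, for \(t>0\),
\[
  -\log\Pp\{\eta_u\leq t^{-1/\alpha};\ \eta_v\leq x_v,\ v\in K\}
  =\E*{\max\bigl(tZ_u^\alpha,M_{K,x}(Z)\bigr)}<\infty.
\]
For \(b,m\geq0\), the map \(t\mapsto\max(tb,m)\) is \(b\)-Lipschitz and has
right derivative \(b\one_{\{m\leq b\}}\) at \(t=1\). Since \(Z_u^\alpha\) is
integrable, dominated convergence shows that the right-hand side of
\eqref{eq:der} equals
\[
  \E*{Z_u^\alpha\one_{\{M_{K,x}(Z)\leq Z_u^\alpha\}}}
  =\E*{Z_u^\alpha\one_{\{Z_v\leq x_vZ_u,\ v\in K\}}}.
\]
By \eqref{eq:theta}, this is the left-hand side. As distribution functions are
right-continuous and \(\Theta_u^{[u]}=1\), formula \eqref{eq:der} determines
all finite-dimensional distributions of \(\Theta^{[u]}\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
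Fix \(a\in\T\) and put \(X=B^aZ\), which is again a representer. By the
definitions \eqref{eq:fdd}, \eqref{eq:nu} and \eqref{eq:theta}, it generates
\(B^a\eta\), the left-hand side of (iii) is \(\nu_X^\circ(A)\), and
\(\Theta_X^{[u]}\eqd B^a\Theta^{[au]}\). Each of the five conditions therefore
says that a certain object is the same for \(X\) and for \(Z\).

\smallskip
\noindent(i)\(\Rightarrow\)(iv).
Apply Lemma~\ref{lem:der} to \(X\) and to \(Z\).

\smallskip
\noindent(iv)\(\Rightarrow\)(v).
For \(F\in\Hh_0\), definition \eqref{eq:theta} reads
\(\E{F(\Theta_Z^{[u]})}=\E{Z_u^\alpha F(Z)}\), and likewise for \(X\).

\smallskip
\noindent(v)\(\Rightarrow\)(ii).
Enumerate \(\T\) and let \(G\in\Hh_\alpha\). Put \(F_u(f)=G(f)/f_u^\alpha\) if
\(u\) is the first vertex at which \(f\) is non-zero, and \(F_u(f)=0\)
otherwise. Then \(F_u\in\Hh_0\), and
\(G(f)=\sum_{u}f_u^\alpha F_u(f)\) for every \(f\in\F\), including
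\(f=\zero\). Hence
\[
  \E{G(X)}=\sum_{u\in\T}\E{X_u^\alpha F_u(X)}
  =\sum_{u\in\T}\E{Z_u^\alpha F_u(Z)}=\E{G(Z)}.
\]

\smallskip
\noindent(ii)\(\Rightarrow\)(iii).
For measurable \(A\subset\F^\circ\), put
\begin{equation}
  G_A(f)=\int_0^\infty\one_{\{rf\in A\}}\,\alpha r^{-\alpha-1}\dd r.
  \label{eq:GA}
\end{equation}
This functional is measurable by Tonelli's theorem, vanishes at \(\zero\), and
is \(\alpha\)-homogeneous by scaling \(r\). Thus
\(\nu_X^\circ(A)=\E{G_A(X)}=\E{G_A(Z)}=\nu_Z^\circ(A)\).

\smallskip
\noindent(iii)\(\Rightarrow\)(i).
Take \(A=\{M_{K,x}>1\}\subset\F^\circ\). The integral \eqref{eq:GA} then runs
over those \(r\) with \(r^{-\alpha}<M_{K,x}(f)\), so \(G_A=M_{K,x}\). Hence
\(\E{M_{K,x}(X)}=\nu_X^\circ(A)=\nu_Z^\circ(A)=\E{M_{K,x}(Z)}\) for all \(K\)
and \(x\), which is (i) by \eqref{eq:fdd}.
\end{proof}

The two corollaries are deduced essentially as in \cite{HN}; we give the
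details for completeness.

\begin{proof}[Proof of Corollary~\ref{cor:root}]
For \(G\in\Hh_\alpha\), definition \eqref{eq:theta} reads
\begin{equation}
  \E{G(\Theta^{[u]})}=\E{\one_{\{Z_u>0\}}G(Z)}.
  \label{eq:hom}
\end{equation}
Taking \(u=\varnothing\) and \(G(f)=f_a^\alpha H(B^af/f_a)\), we see that the
left-hand side of \eqref{eq:root} equals
\(\E{Z_a^\alpha H(B^aZ/Z_a)}=\E{H(B^a\Theta^{[a]})}\). So \eqref{eq:root} is
the case \(u=\varnothing\) of condition (iv), and is therefore necessary.

Conversely, suppose that \(B^a\Theta^{[a]}\eqd\Theta\) for all \(a\). Applying
\eqref{eq:hom} to \(G\circ B^a\) at \(a\) and to \(G\) at \(\varnothing\) gives
\[
  \E{\one_{\{Z_a>0\}}G(B^aZ)}=\E{G(Z)},\qquad G\in\Hh_\alpha.
\]
The choice \(G(f)=f_v^\alpha\) yields
\(\E{\one_{\{Z_a>0\}}Z_{av}^\alpha}=1=\E{Z_{av}^\alpha}\). Thus
\(\Pp\{Z_a=0,\ Z_{av}>0\}=0\) for every \(v\), and by \eqref{eq:theta} the same
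holds for \(\Theta\). In particular \(B^aZ=\zero\) almost surely on
\(\{Z_a=0\}\). The indicator in the last display can therefore be removed,
which gives condition (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:logn}]
Under \(Z_u\,\dd\Pp\), the field \(W\) is Gaussian with unchanged covariance
and mean \(v\mapsto\operatorname{Cov}(W_v,W_u)\), as its moment generating
function shows. Consequently
\(\log\Theta^{[u]}\eqd(W_v-W_u-\Gamma(u,v)/2)_{v\in\T}\). The Gaussian field
\(\log B^a\Theta^{[au]}\) thus has mean and covariance
\[
  -\tfrac12\Gamma(au,av)
  \qquad\text{and}\qquad
  \tfrac12\{\Gamma(au,av)+\Gamma(au,aw)-\Gamma(av,aw)\}.
\]
Under \eqref{eq:vario} neither depends on \(a\), so (iv) holds. Conversely,
(iv) gives \eqref{eq:vario} on comparing means. Finally,
\((W_{av}-W_a)_{v\in\T}\) is centred Gaussian and vanishes at the root, so its
law and its variogram \((v,w)\mapsto\Gamma(av,aw)\) determine each other.
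\end{proof}

\end{document}
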